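# An Exponential Memory Gap between Linear and Nonlinear Latent Filters for Frequently Observed Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent Kalman filters, such as the latent autoencoder ensemble Kalman filter (LAE-EnKF), place all nonlinearity in an observation encoder and a decoder and keep the recursion between them linear. We determine how much memory this design needs to approximate the Bayes filter. We consider diffusions with nondegenerate additive noise, Gevrey coefficients of controlled growth and a Gaussian prior, observed in white noise on a fixed time interval. The answer depends on an index $r$ computed from commutators of the model. If $r=\infty$, a linear recursion of at most twice the state dimension is exact. If $r<\infty$, then for almost every Gaussian prior, keeping the expected Kullback–Leibler error below $\varepsilon$ requires on the order of $\min\{\varepsilon^{-1/(2r+1)},\tau^{-1}\}$ bits, where $\tau$ is the duration of the window read by the encoder. This bound holds for all measurable encoders and decoders. Its first term is attained by a stable Kalman–Bucy filter with a noisy readout, and its second term is attained up to logarithmic factors. In contrast, a nonlinear recursion reaches error $\varepsilon$ with $\operatorname{polylog}(1/\varepsilon)$ bits when the sampling step is of order $\varepsilon$. For the stochastically forced Lorenz–96 model, the exponent $2r+1$ equals $5$ when every other site is observed and $3$ under arctangent observations.

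**Key words.** Data assimilation; ensemble Kalman filter; latent space; memory lower bounds.

**MSC codes.** 93E11, 60G35, 68T07, 94A17.

## 1. Introduction

Data assimilation estimates the state of a dynamical system from a stream of noisy, partial measurements. The optimal estimate is the Bayes filter. It is usually infinite dimensional, so a practical method keeps only a compressed record of the past. The ensemble Kalman filter (EnKF) [2] keeps an ensemble and updates it by an affine rule designed for linear Gaussian models.

Latent methods try to extend this rule to nonlinear systems by a change of variables. The LAE-EnKF of Tong, Wang and Yan [1] passes a window of observations through a nonlinear encoder, runs an EnKF for a stable linear latent model, and decodes the result. A related design appears in [3]. The experiments in [1] favor linear over nonlinear latent dynamics, and its theory bounds the generalization error of the training losses. It leaves open how close the resulting filter can come to the Bayes filter. In particular, can a sufficiently good encoder and decoder make up for the linearity of the recursion?

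Several results suggest that they might. Observable noise-free systems admit observers made of a linear filter and a static decoder [4]; see [5] for nonlinear latent flows. The same architecture approximates fading-memory operators [6], and chaos expansions approximate nonlinear filters from linear functionals of the data [7]. Linear recurrences also perform well for nearly deterministic finite hidden Markov models [8].

The known limitations concern narrower questions. The theory of estimation algebras studies exact filters and shows that they are exceptional [10–14]. Emerson [15] uses response kernels and commutators to rule out exact differentiable realizations of quantum filters. Approximation barriers for stochastic differential equations apply to point values or linear functionals of the noise [16, 17]. Song [9] obtains the sharp linear state dimension for a long-memory forecasting target, and Feng and Meng [18] study the memory of recursive predictors. To our knowledge, no quantitative lower bound is known for diffusion filtering by a linear recursion with an arbitrary nonlinear encoder and decoder.

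In this paper we prove such a bound and show that it is sharp. We work on a fixed time interval with a nondegenerate diffusion observed in white noise, under Assumption 1 below. The results are as follows.

1. If a commutator index $r$ is finite, then for almost every Gaussian prior, a linear latent recursion needs order $\min\{\varepsilon^{-1/(2r+1)},\tau^{-1}\}$ bits to stay within error $\varepsilon$. Here $\tau$ is the duration of the encoder's window.
2. The first term is attained without any nonlinear encoder. The second is attained, up to logarithms, by storing the encoded windows separately. If $r=\infty$, a linear recursion is exact.
3. A nonlinear recursion needs only $\operatorname{polylog}(1/\varepsilon)$ bits when observations are sampled at a step of order $\varepsilon$.

The lower bound rests on one observation. A linear recursion *adds* the contributions of different windows. If two parties hold interleaved pieces of the data, one can therefore send a single partial sum and the other can finish the computation. The Bayes filter, however, contains an inner product between their data, which a short message cannot convey.

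This reduction follows the use of Gap-Hamming problems for data streams [19]; see [20] for separations between sketching and streaming. We also use Bismut's shift method [23], the gauge transformation of robust filtering [24], and the logarithmic Sobolev approach to data reduction [21]. The treatment of $r=\infty$ is in the tradition of [12, 13].

Section 2 sets up the filtering problem. Section 3 defines the class of latent filters. Section 4 states the theorems, and Section 5 applies them to examples. Section 6 concludes, and the appendices contain the proofs.

## 2. Data Assimilation

We write $\mathrm{KL}$ for relative entropy, $I$ for mutual information and $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm. Logarithms are natural. The constants $c,C>0$ may change from line to line, including in exponents, and may depend on the model and the horizon $T$. A smooth function is *tempered* if it and all its derivatives grow at most polynomially. A differential operator is tempered if its coefficients are, and *scalar* if it is a constant multiple of the identity.

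### 2.1. Problem formulation

The state $X_t\in\mathbb R^d$ and the observation $Y_t\in\mathbb R^m$ satisfy, for $0\le t\le T$,

$$
dX_t=b(X_t)\,dt+\sigma\,dW_t,\qquad dY_t=h(X_t)\,dt+dV_t,\qquad Y_0=0. \tag{2.1}
$$

Here $W$ and $V$ are standard Brownian motions, $X_0\sim\mathcal N(\mathbf m_0,\mathbf P_0)$ has density $p_0$, and the three are independent. Let $\mathcal Y_t=\sigma(Y_s:s\le t)$. The Bayes filter is $\pi_t=\mathrm{Law}(X_t\mid\mathcal Y_t)$. Sampling with step $\delta$ gives

$$
y_k=\delta^{-1}\big(Y_{k\delta}-Y_{(k-1)\delta}\big), \tag{2.2}
$$

which is a time average of $h(X)$ plus Gaussian noise.

### 2.2. Latent autoencoder ensemble Kalman filter

The LAE-EnKF [1, Algorithm 1] encodes the last $L$ samples as $\widetilde y_k=\mathscr E_{\rm obs}(y_{k-L+1},\dots,y_k)$. It updates $N_e$ latent members in $\mathbb R^n$ by

$$
z_k^{(j)}=\mathbf Az_{k-1}^{(j)}+\mathbf K_k\big(\widetilde y_k+\nu_k^{(j)}-\mathbf H\mathbf Az_{k-1}^{(j)}\big). \tag{2.3}
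$$

The perturbations $\nu_k^{(j)}\sim\mathcal N(0,\Gamma)$, with $\Gamma\succ0$, and the initial ensemble are drawn independently of each other and of $(X,V)$. The gain $\mathbf K_k$ is computed from the forecast sample covariance. A decoder maps the ensemble mean $\bar z_k$ to a state estimate.

## 3. Latent-Space Filters with Linear Dynamics

### 3.1. Additive latent states

For an interval $I$, let $Y^I$ denote the collection of increments of $Y$ within $I$.

**Definition 3.1.** An *additive state with window $\tau$* at time $t$ is a random vector

$$
z=\zeta+\sum_k e_k\big(Y^{I_k},\omega\big). \tag{3.1}
$$

The sum is finite, and the $I_k\subset[0,t]$ are deterministic, possibly overlapping intervals of length at most $\tau$. The maps $e_k$ are measurable. The auxiliary randomness $(\omega,\zeta)$ is independent of $(X,V)$. The *capacity* and the *loss* of $z$ are

$$
\operatorname{cap}(z)=I(\mathcal Y_t;z\mid\omega),\qquad
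\mathcal L_t(z)=I(X_t;\mathcal Y_t\mid z,\omega)=\min_{\mathscr D}\mathbb E\,\mathrm{KL}\big(\pi_t\,\|\,\mathscr D(z,\omega)\big).
$$

The minimum is over all measurable decoders with values in probability measures. We use the same loss for non-additive states.

Unrolling any affine recursion with data-independent coefficients, driven by encoded windows, gives (3.1). Neither stability nor time invariance is required.

Dimension alone cannot measure memory here, because an encoder can pack any number of digits into one coordinate. Capacity avoids this problem. It is at most the logarithm of the number of values of $z$, so a lower bound on capacity is also a lower bound on stored bits. For the LAE-EnKF, capacity is limited even in exact arithmetic.

**Proposition 3.2.** *The mean $\bar z_k$ in (2.3) is an additive state with window $L\delta$ at time $k\delta$, and*

$$
\operatorname{cap}(\bar z_k)\le\frac n2\log(1+N_eP_{\rm enc}),\qquad P_{\rm enc}=\sum_{j\le k}\mathbb E\big|\Gamma^{-1/2}\widetilde y_j\big|^2. \tag{3.2}
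$$

*Proof.* Let $\bar\nu_j$ be the ensemble mean of the perturbations at step $j$. Let $\omega$ consist of the initial ensemble and all centered perturbations. The data cancel from the equation for $z_k^{(j)}-\bar z_k$, so these anomalies and all gains are functions of $\omega$. The vectors $\bar\nu_j\sim\mathcal N(0,\Gamma/N_e)$ are independent of $\omega$.

Given $\omega$, the mean $\bar z_k$ is an affine function of $(\widetilde y_j+\bar\nu_j)_{j\le k}$ of rank at most $n$. This proves (3.1). After whitening, $\bar z_k$ is equivalent to at most $n$ Gaussian channels with unit noise and signal power at most $N_eP_{\rm enc}$. This proves (3.2). ∎

### 3.2. A stable latent Kalman–Bucy filter

Our main upper bound uses a classical Laguerre filter that does not depend on the model. Let $\mathbf K=\sqrt2(1,\dots,1)^\top\in\mathbb R^n$. Let $\mathbf M$ be lower triangular, with entries $-1$ on the diagonal and $-2$ below it. For each observation channel $i$, solve

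$$
d\widehat z^{\,i}_t=\mathbf M\widehat z^{\,i}_t\,dt+\mathbf K\,dY_t^i,\qquad \widehat z_0^{\,i}=0. \tag{3.3}
$$

This is the steady-state Kalman–Bucy filter for the latent model with $\mathbf H=\mathbf K^\top/3$, drift $\mathbf A=\mathbf M+\mathbf K\mathbf H$ and process noise covariance $2\mathbf K\mathbf K^\top$. Indeed, $\mathbf M+\mathbf M^\top=-\mathbf K\mathbf K^\top$, so $3\mathbf I$ solves the Riccati equation. Moreover $\mathbf A+\mathbf A^\top\preceq0$, so $\|e^{s\mathbf A}\|_2\le1$, which is the stability constraint of [1].

The $j$th component of $e^{s\mathbf M}\mathbf K$ is $e^{-s}$ times a polynomial of degree $j-1$. Let $q_1,\dots,q_n$ be the Gram–Schmidt orthonormalization of these components in $L^2[0,T]$. For an integer $r\ge1$, we read out

$$
z_{ij}=\int_0^tq_j(t-s)\,dY_s^i+(j/n)^{r+1}\zeta_{ij},\qquad i\le m,\ j\le n, \tag{3.4}
$$

with independent standard normal $\zeta_{ij}$. This is a fixed linear image of (3.3) plus noise. It is an additive state for every $\tau>0$.

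## 4. Theoretical Analysis

**Assumption 1.** The matrices $\sigma$ and $\mathbf P_0$ are invertible. The functions $b,h$ are smooth and satisfy, for all $x$ and all multi-indices $\alpha$,

$$
x\cdot b(x)\le C(1+|x|^2),\qquad |\partial^\alpha b(x)|+|\partial^\alpha h(x)|\le C^{1+|\alpha|}(|\alpha|!)^C(1+|x|)^C.
$$

This covers the Lorenz models with additive noise and polynomial or arctangent sensors.

Identify functions with multiplication operators, and define

$$
\mathsf L=\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2)+b\cdot\nabla,\qquad
\mathsf L_0=\mathsf L-\tfrac12|h|^2,\qquad
\mathsf h_i^0=h_i,\qquad \mathsf h_i^{k+1}=[\mathsf L_0,\mathsf h_i^k].
$$

The *index* of the model is

$$
r=\inf\big\{k:\ [h_l,\mathsf h_i^k]\text{ is not scalar for some }i,l\big\}\in\{1,2,\dots,\infty\}.
$$

If $r<\infty$, we call a nonscalar operator $[h_l,\mathsf h_i^r]$ a *leading bracket*. Our main result is the following lower bound.

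**Theorem 4.1.** *Suppose that Assumption 1 holds, $r<\infty$, and $\mathsf G$ is a leading bracket. Let $t\in(0,T]$ and a tempered function $\varphi$ satisfy*

$$
\mathbb P\big(\pi_t(\mathsf G\varphi)\ne\pi_t(\varphi)\,\pi_t(\mathsf G1)\big)>0. \tag{4.1}
$$

*Then there is $c>0$, depending only on the model, $t$ and $\varphi$, with the following property. If $z$ is an additive state at time $t$ with window $\tau$ and capacity at most $B$, and $\tau(1+B)\le c$, then every measurable real-valued decoder satisfies*

$$
\mathbb E\big|\pi_t(\varphi)-\mathscr D(z,\omega)\big|^2\ge c\,(1+B)^{-(2r+1)}. \tag{4.2}
$$

*Condition (4.1) holds for some $\varphi\in C_c^\infty$ in each of the following cases:*

*(i) for every prior $(\mathbf m_0,\mathbf P_0)$ and every $t$, if $\mathsf G$ is a multiplication operator;*

*(ii) for Lebesgue-almost every $(\mathbf m_0,\mathbf P_0)$ and all sufficiently small $t>0$, for any leading bracket $\mathsf G$.*

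The proof is in Appendix B. By Proposition 3.2, the bound applies to the LAE-EnKF with $B=\frac n2\log(1+N_eP_{\rm enc})$ and $\tau=L\delta$, regardless of network size or training.

To state the matching result, define the capacity needed for accuracy $\varepsilon$ throughout $[0,T]$:

$$
\mathfrak B(\varepsilon,\tau)=\sup_{0<t\le T}\ \inf\big\{\operatorname{cap}(z):\ z\text{ is additive with window }\tau\text{ at time }t,\ \mathcal L_t(z)\le\varepsilon\big\}.
$$

**Theorem 4.2.** *Suppose that Assumption 1 holds.*

*(a) Let $r<\infty$. For almost every $(\mathbf m_0,\mathbf P_0)$, and for every such pair if some leading bracket is a multiplication operator,*

$$
c\min\big\{\varepsilon^{-\frac1{2r+1}},\ \tau^{-1}\big\}\ \le\ 1+\mathfrak B(\varepsilon,\tau)\ \le\ C\min\big\{\varepsilon^{-\frac1{2r+1}},\ \tau^{-1}\log^C(1/\varepsilon)\big\} \tag{4.3}
$$

*for all $0<\varepsilon\le1/e$ and $0<\tau\le1$. The upper bound holds for every pair. The state (3.4) has capacity at most $Cn$ and loss at most $Cn^{-(2r+1)}$ at every $t\le T$.*

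*(b) Let $r=\infty$. There are constant matrices $\mathbf M,\mathbf K$ such that the solution of $dz_t=\mathbf Mz_t\,dt+\mathbf K\,dY_t$, $z_0=0$, has dimension at most $2d$ and satisfies $\mathcal L_t(z_t)=0$ for all $t\le T$.*

The proof is in Appendix C. In the setting of (a), nonlinear encoders save at most a constant factor whenever $\tau\le\varepsilon^{1/(2r+1)}$. For generic priors and short windows there is also no intermediate regime: a linear latent filter is either exact or limited to a polynomial rate with an odd integer exponent.

Nonlinear latent dynamics escape this limit.

**Theorem 4.3.** *Suppose that Assumption 1 holds. For every $0<\delta\le1/e$ there are a finite set $\mathcal Z$ with $\log|\mathcal Z|\le C\log^C(1/\delta)$ and measurable maps $\mathscr A_k:\mathcal Z\times\mathbb R^m\to\mathcal Z$ such that the recursion $z_k=\mathscr A_k(z_{k-1},y_k)$, started from a fixed $z_0$, satisfies*

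$$
\mathcal L_t\big(z_{\lfloor t/\delta\rfloor}\big)\le C\delta\qquad\text{for all }t\le T.
$$

The proof is in Appendix D. To compare the two designs, take a model and prior as in Theorem 4.2(a), and give both the same samples with $\delta=\varepsilon/C$. The nonlinear recursion reaches loss $\varepsilon$ with $\operatorname{polylog}(1/\varepsilon)$ bits. Every linear recursion needs order $\varepsilon^{-1/(2r+1)}$ bits, even if its encoder reads $L=\lfloor\varepsilon^{-2/3}\rfloor$ samples at a time and the storage of that window is not counted.

## 5. Examples

### 5.1. Scalar models

Let $d=m=1$ and $\sigma=1$, under Assumption 1. Since $[h,\mathsf h^1]=-(h')^2$, every nonaffine sensor has $r=1$.

For $h(x)=x$, put $\Phi=b'+b^2+x^2$, so that $\mathsf L_0=\frac12(\partial+b)^2-\frac12\Phi$. Then

$$
\mathsf h^1=\partial+b,\qquad \mathsf h^2=\tfrac12\Phi',\qquad [h,\mathsf h^2]=0,\qquad [h,\mathsf h^3]=-\tfrac12\Phi''.
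$$

If $\Phi$ is a polynomial of degree at most two, then $r=\infty$. This is the condition of Beneš [10]. Otherwise $r=3$. The double-well drift $b(x)=x-x^3$ therefore has exponent $7$.

### 5.2. Lorenz–96 model

Let $d\ge6$ be even, let $\sigma=\sigma_0\mathbf I$ with $\sigma_0>0$, and take

$$
b_i(x)=(x_{i+1}-x_{i-2})x_{i-1}-x_i+F
$$

with cyclic indices. We consider the two sensors used in [1], with noise level $\gamma>0$.

*Every other site.* Here $h_i=x_i/\gamma$ for even $i$. We have $\mathsf h_i^1=(\sigma_0^2\partial_i+b_i)/\gamma$, so all $[h_l,\mathsf h_i^1]$ are scalar. The Jacobi identity gives

$$
[h_{i-2},\mathsf h_i^2]=-[\mathsf h_{i-2}^1,\mathsf h_i^1]=\sigma_0^2\gamma^{-2}x_{i-1}.
$$

Thus $r=2$. With $\varphi(x)=x_{i-1}$, condition (4.1) says that a posterior variance is nonzero, which is always true.

Fix $t>0$, let $\delta$ divide $t$, and put $B=\frac n2\log(1+N_eP_{\rm enc})$. If $L\delta(1+B)\le c$, every LAE-EnKF estimate $\widehat x_t$ satisfies

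$$
\mathbb E|X_t-\widehat x_t|^2-\mathbb E\big|X_t-\mathbb E[X_t\mid\mathcal Y_t]\big|^2\ge c\,(1+B)^{-5}.
$$

*Arctangent observations.* For $h_i=\arctan(x_i)/\gamma$ we have $[h_i,\mathsf h_i^1]=-\sigma_0^2\gamma^{-2}(1+x_i^2)^{-2}$. Thus $r=1$, and (4.3) holds with exponent $3$ for every nondegenerate Gaussian prior.

## 6. Conclusion

For frequently observed nondegenerate diffusions with generic Gaussian priors, a change of representation does not remove the cost of linear latent dynamics. Unless a linear recursion is exact, the required memory grows as a power of $1/\varepsilon$ whenever the encoder's window is short. A nonlinear recursion needs only a power of $\log(1/\varepsilon)$.

These statements concern high accuracy for a fixed model and horizon. The constants, including the power of the logarithm, depend on the dimension, and we have not bounded the cost of computing or learning the maps involved. The results therefore do not conflict with the moderate-accuracy experiments in [1], whose Lorenz–96 model also has no process noise. Time-uniform upper bounds and the deterministic case are not treated here.

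## Appendix A. Sensitivity of the posterior

The process $(1+|X_s|^2)^{1/2}$ has drift at most a constant times itself, and bounded diffusion coefficient. Gronwall's inequality gives $\|\sup_{s\le T}|X_s|\|_p\le C\sqrt p$ for $p\ge1$.

**Lemma A.1.** *Let $t\le T$, and let $\chi:[0,t]\to[0,1]$ be absolutely continuous with $\int\dot\chi^2\le1$. There are random variables $\Xi^\alpha$, determined by $(X,Y)$ on $[0,t]$ and bounded in every $L^p$, such that*

$$
\partial_a^\alpha\big|_{a=0}\,\mathbb E\,\Psi(X+a\chi,Y)=\mathbb E\big[\Psi(X,Y)\,\Xi^\alpha\big]
$$

*for every measurable path functional $\Psi$ bounded by a polynomial in $\sup|X|$. For $k=|\alpha|\ge1$ we have $\|\Xi^\alpha\|_2\le(Ck)^{Ck}$, uniformly in $t$ and $\chi$. For $\chi\equiv1$, the resulting process $\Xi_t^\alpha$ is $\frac12$-Hölder in $t$ in every $L^p$.*

*Proof.* For $a\in\mathbb R^d$, put

$$
\theta_a(s)=\Big(\sigma^{-1}\big[b(X_s-a\chi_s)-b(X_s)+a\dot\chi_s\big],\ h(X_s-a\chi_s)-h(X_s)\Big).
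$$

Neither $(X,Y)$ nor $(X+a\chi,Y)$ explodes. Girsanov's theorem thus gives $\mathbb E\Psi(X+a\chi,Y)=\mathbb E[\Psi(X,Y)Z_a]$, where

$$
\log Z_a=\log\frac{p_0(X_0-a\chi_0)}{p_0(X_0)}+\int_0^t\theta_a\cdot d(W,V)-\frac12\int_0^t|\theta_a|^2ds.
$$

We choose a version that is smooth in $a$ [25]. For $\beta\ne0$,

$$
\begin{aligned}
\partial^\beta\log Z_a={}&\partial^\beta_a\log p_0(X_0-a\chi_0)+\int_0^t\partial^\beta\theta_a\cdot\big(d(W,V)-\theta_a\,ds\big)\\
&-\frac12\sum_{0<\beta'<\beta}\binom\beta{\beta'}\int_0^t\partial^{\beta'}\theta_a\cdot\partial^{\beta-\beta'}\theta_a\,ds.
\end{aligned}
$$

Under $Z_a\mathbb P$, the pair $(X-a\chi,\,(W,V)-\int\theta_a)$ has the law that $(X,(W,V))$ has under $\mathbb P$. The joint law of these derivatives under $Z_a\mathbb P$ is therefore independent of $a$. At $a=0$, Assumption 1 and the Burkholder–Davis–Gundy inequality bound their $L^p$ norms by $(Cp)^C(C|\beta|)^{C|\beta|}$.

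The ratio $\partial^\alpha Z_a/Z_a$ is a sum of at most $k^k$ products of such derivatives, each product having total order $k$. Hence $\mathbb E|\Psi\,\partial^\alpha Z_a|$ is locally bounded in $a$ for every $\alpha$. Sobolev embedding in $a$ shows that $|\Psi|\sup_{|a|\le1}|\partial^\alpha Z_a|$ is integrable. We may thus differentiate under the expectation and set $\Xi^\alpha=\partial^\alpha Z_a|_{a=0}$. Hölder's inequality gives the moment bounds.

For $\chi\equiv1$, each $\partial^\beta\log Z_a|_{a=0}$ is an Itô process in $t$ whose coefficients are bounded in every $L^p$. This gives the last claim. ∎

Write a tempered operator uniquely as $\mathsf Gw=\sum_\alpha\partial^\alpha(c_\alpha w)$, and set $\Xi_s(\mathsf G)=\sum_\alpha c_\alpha(X_s)\Xi_s^\alpha$. By Lemma A.1,

$$
\mathbb E\big[w(X_s)\,\Xi_s(\mathsf G)\mid\mathcal Y_s\big]=\pi_s(\mathsf Gw)\qquad\text{for tempered }w. \tag{A.1}
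$$

Fix $t\le T$. For $s\le t$, define

$$
\widetilde R_s(\mathsf G)=\mathbb E[\Xi_s(\mathsf G)\mid\mathcal Y_t,X_t],\qquad R_s(\mathsf G)=\widetilde R_s(\mathsf G)-\mathbb E[\widetilde R_s(\mathsf G)\mid\mathcal Y_t].
$$

Both are linear in $\mathsf G$. Both are bounded and $\frac12$-Hölder in $s$ in every $L^p$, uniformly in $t$. Moreover, $R_s$ vanishes on scalars.

**Lemma A.2.** *For tempered $\mathsf G$ and $s\le s'\le t$, in every $L^p$ and uniformly in $t$,*

$$
R_{s'}(\mathsf G)-R_s(\mathsf G)=\sum_lR_s([h_l,\mathsf G])\,(Y^l_{s'}-Y^l_s)+O(s'-s). \tag{A.2}
$$

*If all $[h_l,\mathsf G]$ are scalar, then*

$$
\frac d{ds}R_s(\mathsf G)=R_s([\mathsf L_0,\mathsf G]). \tag{A.3}
$$

*Proof.* Let $\mathsf G_y=e^{-y\cdot h}\,\mathsf G\,e^{y\cdot h}$. This is a polynomial in $y$ with tempered operator coefficients, and $\partial_{y_l}\mathsf G_y=[\mathsf G_y,h_l]$. Applying $\widetilde R$ coefficientwise, we claim that

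$$
\widetilde R_{s'}\big(\mathsf G_{Y_{s'}-Y_s}\big)=\widetilde R_s(\mathsf G)+\int_s^{s'}\widetilde R_v\big([\mathsf L_0,\mathsf G_{Y_v-Y_s}]\big)\,dv. \tag{A.4}
$$

It suffices to test (A.4) against $\varphi(X_t)\mathcal E_{0,t}$, where $\varphi\in C_c^\infty$, $\mathcal E_{v,t}=\exp(\mathrm i\int_v^t\gamma\cdot dY)$, and $\gamma$ is smooth and deterministic.

Put $w_v(x)=\mathbb E[\varphi(X_t)\mathcal E_{v,t}\mid X_v=x]$. Compare the solution started at $x+a$, translated by $-a$, with the solution started at $x$. The argument of Lemma A.1, without the factor involving $p_0$, shows that $w_v$ is tempered uniformly in $v$. The Markov property and Itô's formula then give the backward equation

$$
\partial_vw_v=-\big(\mathsf L+\mathrm i\gamma\cdot h-\tfrac12|\gamma|^2\big)w_v.
$$

By the Markov property and (A.1),

$$
\mathbb E\big[\varphi(X_t)\mathcal E_{0,t}\,\widetilde R_v(\mathsf G_{Y_v-Y_s})\big]=\mathbb E\big[\mathcal E_{0,v}\,(\mathsf G_{Y_v-Y_s}w_v)(X_v)\big].
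$$

The same identity holds with $[\mathsf L_0,\mathsf G_y]$ in place of $\mathsf G_y$. The Itô drift of the process on the right is $\mathcal E_{0,v}$ times

$$
\Big(\partial_v+\mathsf L+h\cdot(\nabla_y+\mathrm i\gamma)+\tfrac12(\nabla_y+\mathrm i\gamma)^2\Big)\mathsf G_yw_v.
$$

The terms containing $\gamma$ cancel, leaving

$$
\Big([\mathsf L,\mathsf G_y]+\sum_lh_l[\mathsf G_y,h_l]+\tfrac12\sum_l[[\mathsf G_y,h_l],h_l]\Big)w_v=[\mathsf L_0,\mathsf G_y]w_v.
$$

The stochastic integrals are martingales by the moment bounds. This proves (A.4).

Since $Y$ is $\mathcal Y_t$-measurable, (A.4) also holds for $R$. Now $\mathsf G_y=\mathsf G-\sum_ly_l[h_l,\mathsf G]$ plus terms of degree at least two in $y$. Together with the Hölder bound, this gives (A.2). If the $[h_l,\mathsf G]$ are scalar, then $\mathsf G_y-\mathsf G$ is scalar, and (A.3) follows. ∎

In particular, if $r<\infty$, then $s\mapsto R_s(h_i)$ is $r$ times differentiable in every $L^p$. Its $r$th derivative is $R_s(\mathsf h_i^r)$, which is $\frac12$-Hölder.

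## Appendix B. Proof of Theorem 4.1

Write $\mathsf G=[h_l,\mathsf h_i^r]$ and $F=\pi_t(\varphi)$. Constants in this appendix may depend on $t$ and $\varphi$.

**Step 1: the response of $F$.** For $k\le m$, put

$$
u_k(s)=\operatorname{Cov}\big(\varphi(X_t),h_k(X_s)\mid\mathcal Y_t\big)=\mathbb E[\varphi(X_t)R_s(h_k)\mid\mathcal Y_t].
$$

By Lemma A.2, each $u_k$ has a $\frac12$-Hölder $r$th derivative in every $L^p$, and

$$
u_i^{(r)}(s')-u_i^{(r)}(s)=a(s)\cdot(V_{s'}-V_s)+O(s'-s), \tag{B.1}
$$

where $a_k(s)=\mathbb E[\varphi(X_t)R_s([h_k,\mathsf h_i^r])\mid\mathcal Y_t]$.

By (A.1), $a_l(t)=\pi_t(\mathsf G\varphi)-\pi_t(\varphi)\pi_t(\mathsf G1)$. Let $\psi=\operatorname{sign}a_l(t)$. Condition (4.1) and continuity give $t_0\in(0,t)$ and $c_0>0$ such that

$$
\mathbb E[\psi\,a_l(s)]\ge c_0\qquad\text{for }s\in[t_0,t]. \tag{B.2}
$$

**Step 2: interleaved coordinates.** Choose bounded unit vectors $f,g\in L^2[0,1]$ orthogonal to all polynomials of degree at most $r$, as follows. The function $f$ is a positive constant on $[0,\frac18]$, a polynomial that cancels these moments on $[\frac48,\frac58]$, and zero elsewhere. The function $g$ is built in the same way on $[\frac28,\frac38]$ and $[\frac68,\frac78]$.

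The primitive $\widetilde f(x)=\int_0^x\frac{(x-v)^r}{r!}f(v)\,dv$ is positive on $[\frac28,\frac38]$ and zero on $[\frac58,1]$. Hence $\langle\widetilde f,g\rangle>0$.

Divide $[t_0,t]$ into $J$ cells of length $\Delta$ with left endpoints $s_j$. Put $f_j(s)=\Delta^{-1/2}f((s-s_j)/\Delta)$, and define $g_j,\widetilde f_j$ likewise. The variables

$$
\xi_j=\int f_j\,dV^i,\qquad \eta_j=\int g_j\,dV^l
$$

are independent standard normals. Let $\mathcal C$ be generated by $X$, $\omega$ and the component of $V$ orthogonal to $(\xi,\eta)$. Then $(\xi,\eta)$ is independent of $(\mathcal C,\zeta)$.

Set $\psi_J=\mathbb E[\psi\mid\mathcal C]$, so $|\psi_J|\le1$. We claim that $\psi_J\to\psi$ in every $L^p$, $p<\infty$. Since $f$ and $g$ have mean zero, the projection $\Pi$ onto the $2J$ directions defining $(\xi,\eta)$ tends strongly to zero. Conditioning on $\mathcal C$ therefore converges to the identity on variables of the form $\psi'(X)\exp(\mathrm i\int\gamma\cdot dV)$. These span a dense subspace of $L^2(\sigma(X,V))$, and the claim follows by boundedness.

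**Step 3: $F$ correlates with $\sum_j\xi_j\eta_j$.** Bayes' formula weights a candidate signal $S=h(X_\cdot)$ by $\exp(\int S\cdot dY-\frac12\|S\|^2)$. The variables $(\xi,\eta)$ enter only through the factor $\exp(\int\Pi S\cdot dY-\frac12\|\Pi S\|^2)$. This factor and its derivatives are bounded in $S$, locally uniformly in $(\xi,\eta)$. So $F$ is smooth in these variables, with

$$
\partial_{\xi_j}F=\int f_ju_i\,ds,\qquad \partial_{\eta_j}F=\int g_ju_l\,ds.
$$

Apply Taylor's formula at $s_j$. The polynomial part vanishes against $f_j$ and $g_j$. The Hölder bound gives

$$
\|\partial_{\eta_j}F\|_2\le C\Delta^{r+1}. \tag{B.3}
$$

By (B.1), the Taylor remainder of $u_i$ is $a(s_j)\cdot\int_{s_j}^s\frac{(s-v)^r}{r!}\,dV_v+O(\Delta^{r+1})$. Integrating against $f_j$ and using its vanishing moments gives, in $L^2$,

$$
\partial_{\xi_j}F=(-\Delta)^{r+1}\,a(s_j)\cdot\int\widetilde f_j\,dV+O(\Delta^{r+3/2}).
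$$

The vectors $N_j=\eta_j\int\widetilde f_j\,dV$ are i.i.d., with a law that does not depend on $J$. Their mean is $\langle\widetilde f,g\rangle$ times the $l$th unit vector. For large $J$, we can approximate $s\mapsto\psi_Ja(s)$ uniformly in $L^2$ by a fixed $L^2$-valued step function. The $L^2$ law of large numbers on each step yields

$$
\frac1J\sum_j\mathbb E\big[\psi_J\,a(s_j)\cdot N_j\big]\longrightarrow\frac{\langle\widetilde f,g\rangle}{t-t_0}\int_{t_0}^t\mathbb E[\psi a_l(s)]\,ds.
$$

The limit is positive by (B.2). Thus there are $c_1>0$ and $J_0$, independent of $z$, such that

$$
\Big|\sum_j\mathbb E\big[\psi_J\,\eta_j\,\partial_{\xi_j}F\big]\Big|\ge c_1J\Delta^{r+1}\qquad\text{for }J\ge J_0. \tag{B.4}
$$

**Step 4: an additive state is a short message.** Suppose that $\tau<\Delta/8$. No window then meets both the support of some $f_j$ and the support of some $g_{j'}$. Hence $z=z'+z''$, where $z'$ is a function of $(\mathcal C,\xi,\zeta)$ and $z''$ is a function of $(\mathcal C,\eta)$. By independence of $\eta$ and the chain rule,

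$$
I(\xi;z'\mid\mathcal C)=I(\xi;z\mid\mathcal C,\eta)\le I(X,V;z\mid\omega)=\operatorname{cap}(z)\le B.
$$

Put $\bar\xi=\mathbb E[\xi\mid z',\mathcal C]$. A law with mean $\mu$ has relative entropy at least $|\mu|^2/2$ with respect to the standard Gaussian. Therefore $\mathbb E|\bar\xi|^2\le2B$.

Consider the test variable

$$
\Theta=\psi_J\sum_j(\xi_j-\bar\xi_j)\,\eta_j.
$$

It satisfies $\mathbb E\Theta^2\le J$ and $\mathbb E[\Theta\mid z',\mathcal C,\eta]=0$. The decoder output is a function of $(z',\mathcal C,\eta)$, and we may assume that it is square integrable. It is therefore orthogonal to $\Theta$.

**Step 5: conclusion.** Gaussian integration by parts, in $\xi_j$ for the first sum and in $\eta_j$ for the second, gives

$$
\mathbb E[F\Theta]=\sum_j\mathbb E\big[\psi_J\eta_j\,\partial_{\xi_j}F\big]-\sum_j\mathbb E\big[\psi_J\bar\xi_j\,\partial_{\eta_j}F\big].
$$

By (B.3), (B.4) and the Cauchy–Schwarz inequality,

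$$
\sqrt J\,\|F-\mathscr D(z,\omega)\|_2\ge|\mathbb E[F\Theta]|\ge\Delta^{r+1}\big(c_1J-C\sqrt{BJ}\big).
$$

Choose $J=\lceil C_1(1+B)\rceil$ with $C_1$ large. Then $\|F-\mathscr D(z,\omega)\|_2^2\ge cJ^{-(2r+1)}$. The requirement $\tau<\Delta/8$ follows from $\tau(1+B)\le c$. This proves (4.2).

**Step 6: condition (4.1).** In case (i), $\mathsf G$ is a nonconstant function $G$. The measure $\pi_t$ is equivalent to the law of $X_t$, which has full support by Girsanov's theorem. Hence $\operatorname{Var}_{\pi_t}(G)>0$, and (4.1) holds when $\varphi$ is $G$ times a sufficiently wide cutoff.

For (ii), write $p_0(x)\propto\exp(\theta\cdot x-\frac12x^\top\Lambda x)$. For each $x$, the value $(\mathsf G^*p_0/p_0)(x)$ is a polynomial in $(\theta,\Lambda)$. The parameters for which this value is independent of $x$ thus form an algebraic set, which is either null or everything.

Suppose that it is everything. Comparing terms of top degree, the principal symbol $G$ of $\mathsf G$ satisfies $G(x,\theta-\Lambda x)=G(0,\theta)$ for all $\theta$ and all symmetric $\Lambda$. For $x\ne0$, the vector $\Lambda x$ is arbitrary. This forces $\mathsf G$ to have order zero and to be constant, a contradiction.

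For almost every prior, $\mathsf G^*p_0$ is therefore not a multiple of $p_0$. Some $\varphi\in C_c^\infty$ then satisfies $\pi_0(\mathsf G\varphi)\ne\pi_0(\varphi)\pi_0(\mathsf G1)$.

Finally, $\pi_t(w)\to\pi_0(w)$ in $L^1$ as $t\downarrow0$, for every tempered $w$. Indeed, $w(X_t)\to w(X_0)$ in $L^1$, and $\mathcal Y_{0+}$ is trivial because the law of $Y$ is absolutely continuous with respect to Wiener measure. This gives (4.1) for small $t$. ∎

## Appendix C. Proof of Theorem 4.2

We begin with a bound used in two lemmas. Let $S$ take values in a separable Hilbert space, with $\mathbb E|S|^4\le C$. Let $O=S+N$, where $N$ is an independent white noise. Denote by $\iota$ the logarithm of the density of $(S,O)$ with respect to the product of its marginals. Jensen's inequality, applied to the denominator in Bayes' formula, gives

$$
\iota\le\langle S-\mathbb ES,\,O\rangle+\tfrac12\mathbb E|S|^2,\qquad\text{so}\qquad\|\iota_+\|_2\le C. \tag{C.1}
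$$

We also use the following result of Chen, Chewi and Niles-Weed [22]. Let $\nu$ be the convolution of a standard Gaussian with a probability measure supported in a ball of radius $\rho$. Then, for smooth positive $\ell$,

$$
\operatorname{Ent}_\nu(\ell)\le C_\rho\int\frac{|\nabla\ell|^2}\ell\,d\nu, \tag{C.2}
$$

with $C_\rho$ independent of the dimension.

**Lemma C.1.** *In the setting of (C.1), let $U$ be a random vector such that $N$ is independent of $(S,U)$. Let $z$ be the component of $O$ in a finite-dimensional subspace, and let $Q$ project onto the orthogonal complement. With $u=\mathbb E[S\mid O,U]-\mathbb E[S\mid O]$,*

$$
I(U;O\mid z)\le C_\rho\,\mathbb E|Qu|^2+C\,\mathbb P(|QS|>\rho)^{1/2}\qquad\text{for all }\rho\ge1.
$$

*Proof.* First let the space be finite dimensional. Write $\mu$ for the law of $U$, $\mu_O$ for its posterior, and $\ell(O,\cdot)=d\mu_O/d\mu$. Differentiating the Gaussian convolutions gives $\nabla_O\log\ell(O,U)=u$.

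Let $E=\{|QS|\le\rho\}$ and $\beta=\mathbb P(E^c)$. By (C.1), we may assume $\beta\le\frac12$. Given $z$ and $E$, the law of $QO$ satisfies (C.2). Apply this inequality to $\ell(\cdot,x)$, and integrate over $x\sim\mu$ and over $z$. With $\bar\mu_z=\mathbb E[\mu_O\mid z,E]$, we obtain

$$
\mathbb E\big[\mathrm{KL}(\mu_O\|\bar\mu_z)\,\mathbf 1_E\big]\le C_\rho\,\mathbb E\big[\mathbf 1_E\,\mathbb E(|Qu|^2\mid O)\big]\le C_\rho\,\mathbb E|Qu|^2.
$$

Use the decoder $(1-\beta)\bar\mu_z+\beta\mu$. Its expected relative entropy is at most

$$
C_\rho\mathbb E|Qu|^2-\log(1-\beta)+\beta\log(1/\beta)+\mathbb E\big[\mathrm{KL}(\mu_O\|\mu)\mathbf 1_{E^c}\big].
$$

Data processing gives $\mathrm{KL}(\mu_O\|\mu)\le\mathbb E[\iota\mid O]$. The last three terms are therefore at most $C\sqrt\beta$.

In general, project $S$ and $O$ onto increasing finite-dimensional subspaces that contain the given one and have dense union. The mutual informations increase to $I(U;O\mid z)$. The vectors $u$ converge in $L^2$ by martingale convergence, and projection does not increase $|QS|$. ∎

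**Lemma C.2.** *Let $U$ be a function of the path $X$ with values in $\mathbb R^q$, $q\le2d$, and let $O$ be a function of the path $Y$. Suppose that, for all $k\ge1$ and all $\theta$,*

$$
\mathbb E|U|^k\le(Ck)^{Ck},\qquad |\theta|_\infty^k\,\mathbb E\big|\mathbb E[e^{\mathrm i\theta\cdot U}\mid O]\big|\le(Ck)^{Ck}. \tag{C.3}
$$

*Then for each $0<\kappa\le1/e$ there is a function $z$ of $O$, taking at most $\exp(C\log^C(1/\kappa))$ values, with $I(U;O\mid z)\le\kappa$.*

*Proof.* Let $\mu_O$ be the posterior of $U$ and $\widehat\mu_O$ its characteristic function. Optimizing over $k$ gives

$$
\mathbb P(|U|>\lambda)\le Ce^{-c\lambda^c},\qquad \mathbb E|\widehat\mu_O(\theta)|\le Ce^{-c|\theta|^c}.
$$

In particular, $\mu_O$ almost surely has a density $f_O$.

For $\lambda\ge1$, let $z$ list the numbers $\widehat\mu_O(\pi j/\lambda)$ with $j\in\mathbb Z^q$ and $|j|_\infty\le\lambda^2$, each rounded to precision $e^{-\lambda}$. It takes at most $\exp(C\lambda^{2q+1})$ values. Up to normalization, these numbers are Fourier coefficients of the periodization of $f_O$ on $[-\lambda,\lambda]^q$. Let $g_z$ be the resulting truncated series, extended by zero outside the cube. Then

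$$
\|f_O-g_z\|_{L^1}\le2\mu_O(|x|_\infty>\lambda)+\sum_{|j|_\infty>\lambda^2}|\widehat\mu_O(\pi j/\lambda)|+C\lambda^{2q}e^{-\lambda}.
$$

With $f_z=\mathbb E[f_O\mid z]$, it follows that

$$
v:=\mathbb E\|f_O-f_z\|_{L^1}\le2\,\mathbb E\|f_O-g_z\|_{L^1}\le Ce^{-c\lambda^c}.
$$

Put $\varrho=f_O(U)/f_z(U)$, so that $I(U;O\mid z)=\mathbb E\log\varrho$. From the definition of $v$, we have $\mathbb E[\log\varrho;\ \varrho\le2]\le2v$ and $\mathbb P(\varrho>2)\le2v$.

Write $\varrho=\varrho_O/\varrho_z$, where both densities are taken with respect to the law of $U$. Let $\iota$ be the information density of $(X,Y)$ on $[0,T]$. Then $\mathbb E[\varrho_Oe^{-\iota}]\le1$ and $\mathbb E[1/\varrho_z]\le1$. So $\log\varrho_O-\iota$ and $-\log\varrho_z$ have exponential upper tails, and (C.1) gives $\|(\log\varrho)_+\|_2\le C$.

Thus $I(U;O\mid z)\le2v+C\sqrt v$. Take $\lambda=C\log^C(1/\kappa)$. ∎

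### Proof of part (a)

**Lower bound.** Choose $t$ and $\varphi\in C_c^\infty$ as in Theorem 4.1. By Pinsker's inequality, $\mathcal L_t(z)\le\varepsilon$ gives a decoder for $\pi_t(\varphi)$ with mean square error at most $2\varepsilon\sup|\varphi|^2$. With $B=\operatorname{cap}(z)$, Theorem 4.1 shows that either $\tau(1+B)>c$ or $\varepsilon\ge c(1+B)^{-(2r+1)}$.

**The Kalman–Bucy state.** The Gaussian channel bound for (3.4) gives

$$
\operatorname{cap}(z)\le\frac m2\sum_{j\le n}\log\big(1+C(n/j)^{2r+2}\big)\le Cn.
$$

Apply Lemma C.1 in $L^2([0,t];\mathbb R^m)\oplus\mathbb R^{mn}$, with $S=(h(X_\cdot),0)$, noise $(\dot V,\zeta)$ and $U=X_t$. The state (3.4) is equivalent to the component of $O$ in an $mn$-dimensional subspace, and $u=(R_\cdot(h),0)$.

We claim the following. If $w:[0,t]\to L^p(\mathbb P;\mathbb R^m)$ has bounded $C^{k,1/2}$ norm, with $0\le k\le r$ and $p\ge2$, then

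$$
\big\||Q(w,0)|\big\|_p\le Cn^{-k-1/2}. \tag{C.4}
$$

It suffices to treat one channel. Extend $s\mapsto w(t-s)$ to a function $\widetilde w$ on $[0,T]$ by its Taylor polynomial of degree $k$ at $s=t$. Put $c_j=\langle\widetilde w,q_j\rangle$. Then

$$
|Q(w,0)|^2\le\Big\|\widetilde w-\sum_{j\le n}c_jq_j\Big\|_{L^2[0,T]}^2+\sum_{j\le n}(j/n)^{2r+2}c_j^2.
$$

Jackson's theorem [26] approximates $C^{k,1/2}$ functions uniformly within $Cj^{-k-1/2}$ by polynomials of degree less than $j$. The approximation operators are linear, so the theorem also holds for $L^p$-valued functions. Apply it to $e^s\widetilde w(s)$. The $L^2[0,T]$ distance from $\widetilde w$ to $\operatorname{span}(q_1,\dots,q_j)$ then has $L^p$ norm at most $Cj^{-k-1/2}$.

This bounds the first term. Splitting the second term into dyadic blocks, its square root has $L^p$ norm at most

$$
C\sum_{2^\nu\le n}(2^\nu/n)^{r+1}2^{-\nu(k+1/2)}\le Cn^{-k-1/2}.
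$$

This proves (C.4).

Taking $w=R_\cdot(h)$ and $k=r$ gives $\mathbb E|Qu|^2\le Cn^{-(2r+1)}$. Taking $w=h(X_\cdot)$ and $k=0$ gives $\mathbb P(|QS|>1)\le C_pn^{-p/2}$ for every $p\ge2$. Lemma C.1 with $\rho=1$ now yields $\mathcal L_t(z)\le Cn^{-(2r+1)}$. This proves the first upper bound in (4.3).

**Separately stored windows.** We may assume $\tau\ge\varepsilon$, since otherwise the first upper bound is the smaller one. Divide $[0,t]$ into $J=\lceil t/\tau\rceil$ intervals $[t_{j-1},t_j]$ of length $\Delta\le\tau$. Let $O_j$ be the increments of $Y$ on the $j$th interval, and put

$$
U_j=\big(X_{t_{j-1}},\ (X_{t_j}-X_{t_{j-1}})/\sqrt\Delta\big).
$$

The first bound in (C.3) follows from the moments of $X$. For the second, apply Lemma A.1 on $[0,t_j]$ to $e^{\mathrm i\theta\cdot U_j}$ times a bounded function of $O_j$. The choice $\chi\equiv1$ shifts $U_j$ by $(a,0)$, and the choice $\chi_s=(s-t_{j-1})_+/\sqrt\Delta$ shifts it by $(0,a)$. Differentiating $k$ times in a single coordinate gives (C.3), uniformly in $\Delta$.

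Let $z_j$ be given by Lemma C.2 with $\kappa=\varepsilon/J$. The state $z=(z_1,\dots,z_J)$ is additive and has capacity at most $C\tau^{-1}\log^C(1/\varepsilon)$.

Given $U=(U_j)_j$, the $O_j$ are independent, and the law of $O_j$ depends only on $U_j$. Comparing the conditional law of $(O_j)_j$ given $(U,z)$ with $\bigotimes_j\mathrm{Law}(O_j\mid z_j)$ gives

$$
\mathcal L_t(z)\le I(U;\mathcal Y_t\mid z)\le\sum_jI(U_j;O_j\mid z_j)\le\varepsilon.\qquad∎
$$

### Proof of part (b)

Let $\mathcal A=\operatorname{span}\{1,\ \mathsf h_i^k:\ i\le m,\ k\ge0\}$. If $[\mathsf h_l^j,\mathsf h_i^k]$ is scalar, the Jacobi identity gives $[\mathsf h_l^{j+1},\mathsf h_i^k]=-[\mathsf h_l^j,\mathsf h_i^{k+1}]$. Since $r=\infty$, induction on $j$ shows that all commutators in $\mathcal A$ are scalar.

For the following algebraic argument, change coordinates linearly so that $\sigma=\mathbf I$. We show by induction that each $\mathsf h_i^k$ has the form $v\cdot\nabla+g$ with $Dv$ skew-symmetric.

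Suppose that $\mathsf G=\mathsf h_i^k$ has order at most one, with vector field $v$. The second-order symbol of $[\mathsf L_0,\mathsf G]$ is $p^\top Dv(x)\,p$. Because $[\mathsf G,[\mathsf L_0,\mathsf G]]$ is scalar, this symbol is constant along the flow

$$
\dot x=v(x),\qquad\dot p=-Dv(x)^\top p.
$$

Along this flow $\frac d{ds}|p|^2=-2p^\top Dv\,p$. Hence $|p(s)|^2$ is affine in $s$.

Suppose that a trajectory exists only up to a finite time $s_*$. Positivity gives $|p(s)|^2\ge(1-s/s_*)|p(0)|^2$ for every $p(0)$. We have $p(s)=\mathbf J(s)^{-\top}p(0)$, where $\mathbf J$ is the Jacobian of the flow of $v$. Thus $\|\mathbf J(s)\|\le(1-s/s_*)^{-1/2}$. But $\dot x(s)=\mathbf J(s)v(x(0))$, so the trajectory has finite length and can be continued, a contradiction.

The same argument applies backward in time. So $|p(s)|^2$ is affine and nonnegative on $\mathbb R$, and therefore constant. It follows that $Dv$ is skew-symmetric and that $\mathsf h_i^{k+1}$ has order at most one. This completes the induction.

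A vector field with skew-symmetric Jacobian has the form $\Omega x+a$. The fields arising from $\mathcal A$ commute, so their matrices $\Omega$ commute. If the common kernel of these matrices has codimension $2q$, they span a space of dimension at most $q$. The pure translations among the fields lie in that kernel. The fields thus span a space of dimension at most $q+(d-2q)\le d$.

If a function $g$ belongs to $\mathcal A$, then $[\mathsf L_0,g]\in\mathcal A$ has vector field $\nabla g$. The Hessian of $g$ is then both symmetric and skew-symmetric, so $g$ is affine. Altogether, $\dim(\mathcal A/\mathbb R)\le2d$.

Choose a basis $(\mathsf G_a)$ of $\mathcal A$ modulo scalars, and put $\mathbf R_s=(R_s(\mathsf G_a))_a$. By (A.3), there are constant matrices $\mathbf M,\mathbf K$, independent of $t$, with $\frac d{ds}\mathbf R_s=-\mathbf M^\top\mathbf R_s$ and $R_s(h)=\mathbf K^\top\mathbf R_s$. Hence

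$$
R_s(h)=\mathbf K^\top e^{(t-s)\mathbf M^\top}\mathbf R_t.
$$

Apply Lemma C.1 in $L^2([0,t];\mathbb R^m)$ to $z_t=\int_0^te^{(t-s)\mathbf M}\mathbf K\,dY_s$. The last display says that $Qu=0$. Letting $\rho\to\infty$ gives $\mathcal L_t(z_t)=0$. ∎

## Appendix D. Proof of Theorem 4.3

We build the recursion by quantizing, at each step, the posterior given the current memory and the new sample.

Suppose that $z_{k-1}$ has been defined as a function of $y_{1:k-1}$. Put $U_k=X_{k\delta}$ and $O_k=(z_{k-1},y_k)$. Lemma A.1 with $\chi\equiv1$ gives (C.3) when we condition on $\mathcal Y_{k\delta}$. By Jensen's inequality, (C.3) also holds for $O_k$, with the same constants whatever the earlier maps were. Lemma C.2 with $\kappa=\delta^2$ therefore gives $z_k=\mathscr A_k(z_{k-1},y_k)$, taking at most $\exp(C\log^C(1/\delta))$ values, with $I(U_k;O_k\mid z_k)\le\delta^2$.

Let $E_k=I(U_k;y_{1:k}\mid z_k)$, so $E_0=0$. By the chain rule,

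$$
\begin{aligned}
E_k&=I(U_k;O_k\mid z_k)+I(U_k;y_{1:k-1}\mid z_{k-1},y_k)\\
&\le\delta^2+I\big((U_k,y_k);\,y_{1:k-1}\mid z_{k-1}\big)\\
&\le\delta^2+E_{k-1}.
\end{aligned}
$$

The last step holds because $(U_k,y_k)$ is independent of $y_{1:k-1}$ given $U_{k-1}$. Hence $E_k\le T\delta$ whenever $k\delta\le T$.

Now let $k=\lfloor t/\delta\rfloor$. The chain rule and the Markov property give

$$
\mathcal L_t(z_k)=I(X_t;y_{1:k}\mid z_k)+I(X_t;\mathcal Y_t\mid y_{1:k})\le E_k+I(X;\mathcal Y_t\mid y_{1:k}).
$$

Let $S=h(X_\cdot)\in L^2([0,t];\mathbb R^m)$, and let $Q$ project onto the complement of the step functions on the $k$ completed sampling intervals. Given $X$ and $y_{1:k}$, the remaining observation is white noise shifted by $QS$. Comparison with the unshifted noise gives

$$
I(X;\mathcal Y_t\mid y_{1:k})\le\tfrac12\,\mathbb E|QS|^2\le C\delta,
$$

because $h(X_s)$ is bounded and $\frac12$-Hölder in $L^2$. Thus $\mathcal L_t(z_k)\le C\delta$. ∎
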